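# A Short Proof of Posterior Consistency for Residual Tree Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual tree Gaussian process (ResTGP) priors combine multi-resolution kriging with a random partition of the input domain. Ma and Ma (2026) proved that the resulting posterior is almost surely Hellinger consistent at every continuous regression function, under both fixed and random designs. Their proof differentiates Cholesky factors, bounds metric entropy and constructs tests. We give a self-contained proof that needs none of these steps. The optimality of kriging shows that a draw from the prior lies close to one of a few low-dimensional linear spaces. A chi-square bound shows that such spaces cannot fit the noise, and the square-root likelihood argument of Walker and Hjort (2001) completes the proof. The argument also removes the boundedness assumptions on all variance parameters.

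**Keywords:** Bayesian CART; kriging; Hellinger consistency; likelihood ratio; Matérn covariance.

## 1 Introduction

Spatial data and computer model output often vary on several scales, in ways that change across the input domain. Gaussian process (GP) models commonly accommodate this through recursive partitioning. Treed GPs (Gramacy and Lee 2008) learn a partition under the Bayesian CART prior (Chipman et al. 1998) and treat its cells independently. The multi-resolution approximation (Katzfuss 2017) keeps dependence between cells by placing a predictive process (Banerjee et al. 2008) at each node of a fixed tree. The ResTGP of Ma and Ma (2026) combines these two constructions. Its main theoretical guarantee is their Theorem 4, on almost-sure posterior consistency.

Two approaches to consistency are relevant here. The first descends from Schwartz (1965). It builds exponentially powerful tests on a sieve of small entropy whose complement has negligible prior mass (Barron et al. 1999; Choi and Schervish 2007; Ghosal and van der Vaart 2017). Jeong (2025) develops such tests for Gaussian models with unbounded error variance.

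The proof of Ma and Ma (2026), the only one we know for their theorem, takes this route. Its main difficulty is that the basis functions depend on random range parameters through knot covariance matrices that can be arbitrarily ill-conditioned. They control this dependence by differentiating the spectral density and the Cholesky factors. They then cover coefficient ellipsoids by a volume argument and apply general results on Hellinger tests and on posterior denominators.

The second approach is due to Walker and Hjort (2001). If the likelihood ratio is uniformly subexponential, it can be replaced by its square root, whose expectation is a Hellinger affinity. Bariletto and Walker (2026, Theorem 5) give a version for iid observations in which the bound is needed only on a sieve, and apply it to Gaussian mixtures. That result is the closest precedent for the last step of our proof.

We show that the second approach gives a short proof for the ResTGP. In Gaussian regression, an upper bound on the likelihood is a lower bound on the residual sum of squares. Over a linear space this is a chi-square calculation, however large the coefficients are. It therefore suffices to approximate the prior by a limited number of linear spaces. We obtain these by keeping the values at the knots and interpolating them again with rounded range parameters. The error is bounded by comparing two least-squares problems, an idea from the theory of prediction with a misspecified covariance (Cleveland 1971; Stein 1999, Chapter 3). The bound does not depend on the number or position of the knots.

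Section 2 defines the prior, Section 3 states the results, and Section 4 compares the two proofs. All proofs are in the Supplementary Material that follows the references. Beyond elementary probability and counting, they use only the spectral formula for the Matérn covariance.

## 2 The Residual Tree GP Prior

We describe the regression prior of Ma and Ma (2026, Section 4). Let $\mathscr D=[0,1]^d$ and fix $\nu>0$. For $\theta=(\sigma^2,\ell)$ with $\ell=(\ell_1,\dots,\ell_d)$, the input-scaled Matérn covariance is

$$
C_\theta(x,x')=a_\theta\int_{\mathbb R^d}e^{\mathrm i\omega^\top(x-x')}s_\ell(\omega)\,d\omega,
\qquad
s_\ell(\omega)=\Bigl(1+\sum_{j=1}^d\ell_j^2\omega_j^2\Bigr)^{-\nu-d/2},
\tag{1}
$$

where $a_\theta>0$ is determined by $C_\theta(x,x)=\sigma^2$ (Stein 1999, Chapter 2). Since $s_\ell>0$, covariance matrices at distinct points are positive definite.

### 2.1 Overview of the model

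Let $\mathcal T$ be a finite binary partition tree of $\mathscr D$, with internal nodes $\mathcal I$ and leaves $\mathcal L$. Each $\mathcal A\in\mathcal I$ has a finite knot set $\mathcal R_{\mathcal A}\subset\mathcal A$, disjoint from the knots of its ancestors. Residual covariances are defined from the root down: $C_{\mathscr D}=C_\theta$, and on each child $\mathcal B$ of $\mathcal A$,

$$
C_{\mathcal B}(x,x')=C_{\mathcal A}(x,x')-C_{\mathcal A}(x,\mathcal R_{\mathcal A})\,C_{\mathcal A}(\mathcal R_{\mathcal A},\mathcal R_{\mathcal A})^{-1}C_{\mathcal A}(\mathcal R_{\mathcal A},x').
\tag{2}
$$

The inverted matrix is a Schur complement of a positive definite matrix, so the recursion is well defined. The predictive process at $\mathcal A$ is

$$
f_{\mathcal A}(x)=\mathbf 1_{\mathcal A}(x)\,C_{\mathcal A}(x,\mathcal R_{\mathcal A})\,C_{\mathcal A}(\mathcal R_{\mathcal A},\mathcal R_{\mathcal A})^{-1}\xi_{\mathcal A},
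\qquad
\xi_{\mathcal A}\sim N\bigl(0,C_{\mathcal A}(\mathcal R_{\mathcal A},\mathcal R_{\mathcal A})\bigr).
\tag{3}
$$

The regression function is

$$
g=h+\sum_{\mathcal A\in\mathcal L}\delta_{\mathcal A}\mathbf 1_{\mathcal A},
\qquad
h=\sum_{\mathcal A\in\mathcal I}f_{\mathcal A}.
\tag{4}
$$

### 2.2 The baseline model on leaf nodes

The leaf effects satisfy $\delta_{\mathcal A}\sim N(\mu_{\mathcal A},\kappa_{\mathcal A}^2)$ and $\mu_{\mathcal A}\sim N(\mu_0,\kappa_{\mathcal A}^2/\kappa_0)$, for constants $\mu_0\in\mathbb R$ and $\kappa_0>0$. The leaf variances $\kappa_{\mathcal A}^2>0$ may be fixed or random. Given $\mathcal T$, $\theta$ and the leaf variances, all the $\xi_{\mathcal A}$ and $\delta_{\mathcal A}$ are independent and nondegenerate Gaussian.

### 2.3 The dyadic tree prior

The root has depth zero. A node at depth $m$ is split with probability $p_m=\rho_0(1+m)^{-\beta_0}$, independently of the other decisions. A split selects a coordinate axis and one of $M$ fixed relative cut positions in $(0,1)$. The cutting hyperplane belongs to the right child, so the two children partition their parent.

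The error variance $v>0$ has prior $\Pi_v$ and is independent of $g$. We write $\Pi$ for the joint prior, which does not depend on the sample size.

## 3 Theoretical Results

### 3.1 Notation and preliminaries

The data $\mathcal O_n$ are responses $y_1,\dots,y_n$ at inputs $x_1,\dots,x_n$. Write $\mathbf y=(y_i)_{i\le n}$ and $\mathbf g=(g(x_i))_{i\le n}$, and similarly for other functions. The norm $\|\cdot\|$ is the unnormalized Euclidean norm. With $\varphi_v$ the $N(0,v)$ density and $(g_0,v_0)$ the truth, the likelihood ratio and the posterior are

$$
R_n(g,v)=\prod_{i=1}^n\frac{\varphi_v(y_i-g(x_i))}{\varphi_{v_0}(y_i-g_0(x_i))},
\qquad
\Pi(A\mid\mathcal O_n)=\frac{\int_AR_n\,d\Pi}{\int R_n\,d\Pi}.
$$

Let $\mathbb P_{X,n}$ be the empirical distribution of the inputs in fixed design, and the input law $\mathbb P_X$ in random design. The Hellinger distance $H_n$ to the truth is defined by

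$$
H_n^2(g,v)=\iint\Bigl\{\sqrt{\varphi_v(y-g(x))}-\sqrt{\varphi_{v_0}(y-g_0(x))}\Bigr\}^2dy\,\mathbb P_{X,n}(dx).
$$

For a finite family $\mathcal V$ of finite-dimensional linear spaces of Borel functions on $\mathscr D$, put

$$
\operatorname{dist}_n(g,\mathcal V)=\min_{V\in\mathcal V}\,\min_{\psi\in V}\|\mathbf g-\boldsymbol\psi\|.
$$

This is jointly measurable in $g$ and the inputs, because it equals an infimum over rational coefficient vectors.

### 3.2 General consistency conditions

We use two conditions, both on the prior alone.

**C1.** For every $\eta>0$, $\ \Pi(\|g-g_0\|_\infty<\eta,\ |v-v_0|<\eta)>0$.

**C2.** There is a constant $B\ge1$ with the following property. For each integer $k\ge1$ there is a family $\mathcal V_k$ of at most $e^{Bk}$ linear spaces of Borel functions, each of dimension at most $Bk$, such that for all $n$ and all $x_1,\dots,x_n\in\mathscr D$,

$$
\Pi\{\operatorname{dist}_n(g,\mathcal V_k)>1\}\le Bn2^{-k}.
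$$

**Lemma 1.** *Let the data satisfy Assumption 1 below. Let $\Pi$ be any prior on $(g,v)$ for which $g(x)$ is jointly measurable in $(g,x)$ and C1–C2 hold. Then for every $\epsilon>0$ there is $c>0$ such that, $\mathbb P_0$-almost surely, $\Pi(H_n>\epsilon\mid\mathcal O_n)\le e^{-cn}$ for all large $n$.*

The proof is in Section S.4.

### 3.3 Assumptions

**Assumption 1.** Under $\mathbb P_0$, $y_i=g_0(x_i)+\sqrt{v_0}\,z_i$ with $g_0\in C(\mathscr D)$ and $v_0>0$, and one of the following holds.

(i) *Fixed design.* For each $n$, the inputs are arbitrary deterministic points of $\mathscr D$ and $\mathbf z\sim N(0,I_n)$. Both may change with $n$, with arbitrary dependence between sample sizes.

(ii) *Random design.* The pairs $(x_i,z_i)$ are iid with law $\mathbb P_X\otimes N(0,1)$, for an arbitrary Borel probability measure $\mathbb P_X$ on $\mathscr D$.

**Assumption 2.** We have $0<\rho_0<1$ and $\beta_0>0$. At every node, the midpoint cut along each axis has positive probability.

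**Assumption 3.** The knots are determined by the tree. Each internal node has between $1$ and $r$ distinct knots in its cell, none of which is a knot of an ancestor. Here $r$ is a fixed integer.

**Assumption 4.** The prior means of $\sigma^2$ and $\max_j|\log\ell_j|$ are finite, and $\Pi_v(|v-v_0|<\eta)>0$ for every $\eta>0$.

*Remark 1.* Assumptions 1–3 follow from the assumptions with the same numbers in Ma and Ma (2026). Their Assumption 4 has the same support condition on $\Pi_v$. It also confines $\sigma^2$ and $v$ to compact subsets of $(0,\infty)$, bounds the leaf variances, and imposes an exponential tail on $\max_j|\log\ell_j|$. It therefore implies ours. Our version also admits the default hyperpriors in their computations: $IG(2,0.01)$ for $\sigma^2$ and the leaf variances, and half-Cauchy for $v$ and the ranges.

### 3.4 Posterior consistency

Propositions P3 and P4 verify C1 and C2 for the ResTGP prior, which gives the main result.

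**Theorem 1 (Posterior consistency).** *Under Assumptions 1–4, for every $\epsilon>0$,*

$$
\Pi\bigl(H_n(g,v)>\epsilon\mid\mathcal O_n\bigr)\longrightarrow0\qquad\mathbb P_0\text{-almost surely},
$$

*and the convergence is exponentially fast.*

*Remark 2.* By Remark 1, this contains Theorem 4 of Ma and Ma (2026) in both designs. As in their result, the knots need not be separated.

Their consequences for the regression function and the error variance also hold under the weaker assumptions.

**Corollary 1.** *Under Assumptions 1–4, for every $\epsilon>0$, the posterior probability of*

$$
\{\mathbb P_{X,n}(|g-g_0|>\epsilon)>\epsilon\}\cup\{|v/v_0-1|>\epsilon\}
$$

*tends to zero almost surely. If the prior is conditioned on $\|g\|_\infty\le L$ for some $L>\|g_0\|_\infty$, this remains true, and it also holds for $\{\|g-g_0\|_{L_1(\mathbb P_{X,n})}>\epsilon\}$.*

## 4 Concluding Remarks

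The table lists the technical steps in the supplement of Ma and Ma (2026) and what replaces them.

| Original step | Replacement |
|---|---|
| Derivatives of spectral densities and Cholesky factors (their P3) | The three inequalities in (S.2) |
| Kullback–Leibler and fourth-moment bounds, with a general denominator lemma (their P5) | The triangle inequality, giving (S.4) |
| Feature bounds, coefficient truncation, ellipsoid entropy and Hellinger tests (their P1, P6, P7) | The chi-square bound (S.5) and the affinity bound (S.7) |

The prior support argument and the enumeration of trees are essentially theirs. Random design needs no uniform law of large numbers, because the likelihood bound is proved conditionally on the inputs and the population distance enters only through $\mathbb E_0R_n^{1/2}$.

Like the original theorem, Theorem 1 concerns deterministic knots and leaf effects that are constant on each cell. Data-dependent knots and contraction rates would require further arguments.

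---

# Supplementary Material

## S.1 Model properties

Tail bounds for the size of a Bayesian CART tree appear in Ročková and Saha (2019) and Ma and Ma (2026). The version we need follows from a standard count of subtrees.

**Proposition P1.** *There is a constant $B_1$ such that $\Pi(|\mathcal I|\ge k)\le B_12^{-k}$ for all $k\ge1$. In particular, the tree is almost surely finite. At most $(4dM)^k$ trees have $|\mathcal I|<k$.*

*Proof.* The number of $k$-vertex subtrees of the infinite binary tree that contain the root is the Catalan number $\binom{2k}{k}/(k+1)\le4^k$. If $|\mathcal I|\ge k$, then every vertex of some such subtree is split.

Choose $m$ with $p_m\le1/8$. Fewer than $2^m$ vertices have depth below $m$, so a given subtree is entirely split with probability at most $8^{2^m-k}$. A union bound gives the first claim with $B_1=8^{2^m}$.

Each split has at most $dM$ choices of axis and cut. The number of trees with $|\mathcal I|<k$ is therefore at most $\sum_{j<k}(4dM)^j\le(4dM)^k$. ∎

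The next proposition handles the random ranges. The telescoping in its proof is the usual multi-resolution identity (Katzfuss 2017; Ma and Ma 2026, Theorem 1), which we rederive.

**Proposition P2.** *For each finite tree $\mathcal T$ and each $\ell'\in(0,\infty)^d$ there is a linear space $W(\mathcal T,\ell')$ of Borel functions, of dimension at most $r|\mathcal I|$, with the following property. If $\theta=(\sigma^2,\ell)$ satisfies $\ell_j'\le\ell_j\le e^\tau\ell_j'$ for all $j$, then there is a random $\tilde h\in W(\mathcal T,\ell')$ such that*

$$
\mathbb E\bigl[\{h(x)-\tilde h(x)\}^2\mid\mathcal T,\theta\bigr]\le\sigma^2\bigl(e^{(2\nu+d)\tau}-1\bigr)\qquad\text{for all }x\in\mathscr D.
$$

*Proof.* Condition on $(\mathcal T,\theta)$. If $\mathcal I$ is empty, then $h=0$ and we take $W=\{0\}$. Otherwise, let $U(x)$ be the set of knots of the internal nodes containing $x$, and let

$$
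w_\ell(x)=C_\theta(U(x),U(x))^{-1}C_\theta(U(x),x)
$$

be the kriging weights. They do not depend on $\sigma^2$. Let $W(\mathcal T,\ell')$ consist of the functions $x\mapsto w_{\ell'}(x)^\top t_{U(x)}$, where $t$ ranges over real vectors indexed by the knots of $\mathcal T$. Its dimension is at most $r|\mathcal I|$. Define

$$
F_u=\sum_{\mathcal B\in\mathcal I,\ \mathcal B\supseteq\mathcal A}f_{\mathcal B}(u)\quad(u\in\mathcal R_{\mathcal A}),
\qquad
\tilde h(x)=w_{\ell'}(x)^\top F_{U(x)}.
$$

*Reduction to ordinary kriging.* Fix $x$ and write $U=U(x)$, $w=w_\ell(x)$ and $w'=w_{\ell'}(x)$. Let $\mathcal A_1\supset\dots\supset\mathcal A_m$ be the internal nodes containing $x$. For $f\sim\mathcal{GP}(0,C_\theta)$, put

$$
\hat f_0=0,\qquad
\hat f_j=\mathbb E[f(\cdot)\mid f(\mathcal R_{\mathcal A_1}),\dots,f(\mathcal R_{\mathcal A_j})],\qquad
\zeta_j=f-\hat f_{j-1}.
$$

The Gaussian residual $\zeta_j$ is independent of the values of $f$ on the first $j-1$ knot sets. Hence

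$$
\zeta_j-\zeta_{j+1}=\hat f_j-\hat f_{j-1}=\mathbb E[\zeta_j(\cdot)\mid\zeta_j(\mathcal R_{\mathcal A_j})].
$$

By induction and (2), $\zeta_j$ has covariance $C_{\mathcal A_j}$ on $\mathcal A_j$. The vectors $\zeta_j(\mathcal R_{\mathcal A_j})$, $j\le m$, are independent, so they have the same joint law as the $\xi_{\mathcal A_j}$.

To find the law of $h(x)-\tilde h(x)$, we may therefore take $\xi_{\mathcal A_j}=\zeta_j(\mathcal R_{\mathcal A_j})$. Then (3) reads $f_{\mathcal A_j}=\hat f_j-\hat f_{j-1}$ on $\mathcal A_j$. Telescoping gives $h(x)=\hat f_m(x)=w^\top f(U)$, and $F_u=\hat f_j(u)=f(u)$ for $u\in\mathcal R_{\mathcal A_j}$. Thus

$$
h(x)-\tilde h(x)\overset{d}{=}(w-w')^\top f(U).
\tag{S.1}
$$

*Comparison of the weights.* By (1), any weight vector $b$ has prediction error

$$
\mathbb E\{f(x)-b^\top f(U)\}^2=a_\theta Q_\ell(b),
\qquad
Q_\ell(b)=\int\Bigl|e^{\mathrm i\omega^\top x}-\sum_{u\in U}b_ue^{\mathrm i\omega^\top u}\Bigr|^2s_\ell(\omega)\,d\omega.
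$$

Kriging minimizes this error, so $w$ minimizes $Q_\ell$ and $w'$ minimizes $Q_{\ell'}$. Put $\gamma=e^{(2\nu+d)\tau}$. The hypothesis on the ranges gives $s_\ell\le s_{\ell'}\le\gamma s_\ell$, and hence

$$
Q_\ell(w')\le Q_{\ell'}(w')\le Q_{\ell'}(w)\le\gamma Q_\ell(w).
\tag{S.2}
$$

The kriging error $f(x)-w^\top f(U)$ is uncorrelated with $f(U)$. By (S.1), Pythagoras' theorem and (S.2),

$$
\mathbb E\{h(x)-\tilde h(x)\}^2=a_\theta\{Q_\ell(w')-Q_\ell(w)\}\le(\gamma-1)\,a_\theta Q_\ell(w).
$$

Finally, $a_\theta Q_\ell(w)\le a_\theta Q_\ell(0)=\sigma^2$. ∎

## S.2 Verification of Condition C1

**Proposition P3.** *Under Assumptions 1–4, the ResTGP prior satisfies C1.*

*Proof.* By uniform continuity, repeated midpoint cuts produce a finite tree $\mathcal T_0$ such that $g_0$ oscillates by less than $\eta$ on each leaf. This tree has positive prior probability by Assumption 2.

Condition on $\mathcal T=\mathcal T_0$, on $\theta$ and on the leaf variances. By (3)–(4), $g$ is a linear combination of finitely many bounded functions, and its coefficient vector $(\xi,\delta)$ has an everywhere positive density. The coefficients for which $\|g-g_0\|_\infty<\eta$ form an open set. This set is nonempty: take $\xi=0$ and let each $\delta_{\mathcal A}$ be a value of $g_0$ on $\mathcal A$. It therefore has positive conditional probability.

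Integrating gives $\Pi(\|g-g_0\|_\infty<\eta)>0$. The independence of $v$ and Assumption 4 now give C1. ∎

## S.3 Verification of Condition C2

**Proposition P4.** *Under Assumptions 2–4, the ResTGP prior satisfies C2.*

*Proof.* Let $\mathcal V_k$ consist of the spaces

$$
W(\mathcal T,\ell')+\operatorname{span}\{\mathbf 1_{\mathcal A}:\mathcal A\in\mathcal L\},
$$

where $|\mathcal I|<k$ and each $\log\ell_j'$ lies in the grid $2^{-k}\mathbb Z\cap[-2^k,2^k]$. Since $|\mathcal L|=|\mathcal I|+1$, each space has dimension at most $(r+1)k$. The grid has $2\cdot4^k+1\le9^k$ points, so Proposition P1 gives $|\mathcal V_k|\le(4dM\,9^d)^k$.

By Proposition P1 and Markov's inequality, the event $E_k=\{|\mathcal I|<k,\ \max_j|\log\ell_j|\le2^k\}$ satisfies

$$
\Pi(E_k^c)\le\bigl(B_1+\mathbb E\max_j|\log\ell_j|\bigr)2^{-k}.
$$

On $E_k$, obtain $\ell'$ by rounding each $\log\ell_j$ down to the grid, and apply Proposition P2 with $\tau=2^{-k}$. The function $\tilde h+\sum_{\mathcal A\in\mathcal L}\delta_{\mathcal A}\mathbf 1_{\mathcal A}$ lies in a member of $\mathcal V_k$ and differs from $g$ by $h-\tilde h$. By convexity, $e^{(2\nu+d)\tau}-1\le\tau e^{2\nu+d}$. Markov's inequality therefore gives, on $E_k$,

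$$
\Pi\{\operatorname{dist}_n(g,\mathcal V_k)>1\mid\mathcal T,\theta\}
\le\sum_{i=1}^n\mathbb E\bigl[\{h(x_i)-\tilde h(x_i)\}^2\mid\mathcal T,\theta\bigr]
\le n\sigma^2e^{2\nu+d}2^{-k}.
$$

Integrate over $E_k$, using $\mathbb E\sigma^2<\infty$, and add $\Pi(E_k^c)$. This gives C2 for a sufficiently large $B$. ∎

## S.4 Proof of Lemma 1

We treat both designs together. In either case $\mathbf z\sim N(0,I_n)$ given the inputs, and

$$
\frac2n\log R_n(g,v)=\log\frac{v_0}{v}-\frac{\|\mathbf y-\mathbf g\|^2}{nv}+\frac{\|\mathbf z\|^2}{n}.
\tag{S.3}
$$

Chernoff's bound and the Borel–Cantelli lemma give $\|\mathbf z\|^2/n\to1$ almost surely, whatever the dependence between sample sizes. Also $\mathbb E_0[R_n\mid x_1,\dots,x_n]=1$, so the posterior denominator is almost surely finite.

*Step 1: the denominator.* Let $0<\eta<v_0$. On the set in C1, $\|\mathbf y-\mathbf g\|\le\sqrt{v_0}\,\|\mathbf z\|+\eta\sqrt n$. That set has positive prior mass not depending on $n$, so (S.3) gives, almost surely,

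$$
\liminf_n\frac2n\log\int R_n\,d\Pi\ \ge\ \log\frac{v_0}{v_0+\eta}-\frac{(\sqrt{v_0}+\eta)^2}{v_0-\eta}+1.
$$

The right side tends to zero as $\eta\downarrow0$. Hence, for every $c>0$, almost surely,

$$
\int R_n\,d\Pi\ge e^{-cn}\qquad\text{for all large }n.
\tag{S.4}
$$

*Step 2: the likelihood on a sieve.* This step uses the union bound over subspaces familiar from Gaussian model selection (Birgé and Massart 2001). Choose $\alpha\in(0,1/8)$ with $-\log(1-8\alpha)<\epsilon^2$. For $n\ge B/\alpha$, put

$$
k=\lfloor\alpha n/B\rfloor,\qquad
\mathcal S_n=\{(g,v):\operatorname{dist}_n(g,\mathcal V_k)\le1\}.
$$

For $V\in\mathcal V_k$, let $P_V$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf g_0$ and $\{\boldsymbol\psi:\psi\in V\}$. Given the inputs, $\|P_V\mathbf z\|^2$ is chi-square with at most $\alpha n+1$ degrees of freedom. Since $\mathbb E\exp(\chi_q^2/4)=2^{q/2}$ and $|\mathcal V_k|\le e^{\alpha n}$,

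$$
\mathbb P_0\Bigl(\max_{V\in\mathcal V_k}\|P_V\mathbf z\|^2>8\alpha n\Bigr)
\le e^{\alpha n}\,2^{(\alpha n+1)/2}\,e^{-2\alpha n}
\le\sqrt2\,e^{-\alpha n/2}.
\tag{S.5}
$$

By Borel–Cantelli, almost surely the maximum is at most $8\alpha n$ for all large $n$.

If $(g,v)\in\mathcal S_n$, then $\|(I-P_V)\mathbf g\|\le1$ for some $V\in\mathcal V_k$. As $(I-P_V)\mathbf g_0=0$,

$$
\|\mathbf y-\mathbf g\|\ge\|(I-P_V)(\mathbf y-\mathbf g)\|\ge\sqrt{v_0}\,\bigl(\|\mathbf z\|^2-\|P_V\mathbf z\|^2\bigr)^{1/2}-1.
$$

Consequently $\liminf_n\inf_{\mathcal S_n}\|\mathbf y-\mathbf g\|^2/(nv_0)\ge1-8\alpha$ almost surely. The right side of (S.3) is largest at $v=\|\mathbf y-\mathbf g\|^2/n$, where it equals

$$
\log\frac{nv_0}{\|\mathbf y-\mathbf g\|^2}-1+\frac{\|\mathbf z\|^2}{n}.
$$

By the choice of $\alpha$, it follows that almost surely

$$
\sup_{\mathcal S_n}R_n\le e^{n\epsilon^2/2}\qquad\text{for all large }n.
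\tag{S.6}
$$

*Step 3: the numerator.* We now apply the argument of Walker and Hjort (2001) on $\mathcal S_n$. Fix $(g,v)$, and let $H_{n,i}$ be the Hellinger distance between the laws of the $i$th observation under $(g,v)$ and $(g_0,v_0)$. That observation is $y_i$ in fixed design and $(x_i,y_i)$ in random design. In both cases $\sum_iH_{n,i}^2=nH_n^2$, so by independence

$$
\mathbb E_0R_n^{1/2}=\prod_{i=1}^n\bigl(1-H_{n,i}^2/2\bigr)\le e^{-nH_n^2/2}.
\tag{S.7}
$$

When (S.6) holds, $R_n\le e^{n\epsilon^2/4}R_n^{1/2}$ on $\mathcal S_n$, and therefore

$$
\int_{\{H_n>\epsilon\}}R_n\,d\Pi\ \le\ N_n:=e^{n\epsilon^2/4}\int_{\{H_n>\epsilon\}}R_n^{1/2}\,d\Pi+\int_{\mathcal S_n^c}R_n\,d\Pi.
$$

The set $\{H_n>\epsilon\}$ is nonrandom. The sieve depends on the data only through the inputs, so given the inputs the last integral has mean $\Pi(\mathcal S_n^c)$. Tonelli's theorem, (S.7) and C2 yield

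$$
\mathbb E_0N_n\le e^{-n\epsilon^2/4}+Bn2^{-\lfloor\alpha n/B\rfloor}\le e^{-3cn}
$$

for some $c>0$ and all large $n$. By Markov's inequality and Borel–Cantelli, almost surely $N_n\le e^{-2cn}$ for all large $n$. Together with (S.4) and (S.6), this gives $\Pi(H_n>\epsilon\mid\mathcal O_n)\le e^{-cn}$ for all large $n$, almost surely. ∎

## S.5 Proof of Theorem 1

By Proposition P1, the prior is carried by the countable set of finite trees. For each such tree, (2)–(4) show that $g(x)$ is jointly Borel in $(\theta,\xi,\delta,x)$. Propositions P3 and P4 give C1 and C2, so Lemma 1 applies. ∎

## S.6 Proof of Corollary 1

As in Ma and Ma (2026), we use the affinity between two normal densities:

$$
1-\frac{H_n^2}{2}=\Bigl(\frac{2\sqrt{vv_0}}{v+v_0}\Bigr)^{1/2}\int\exp\Bigl\{-\frac{(g-g_0)^2}{4(v+v_0)}\Bigr\}\,d\mathbb P_{X,n}.
$$

Both factors lie in $[0,1]$, so each is at least $1-H_n^2/2$. If $H_n$ is below a threshold depending only on $\epsilon$, the first factor forces $|v/v_0-1|\le\min(\epsilon,1)$. Then $v\le2v_0$, and the second factor gives

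$$
\bigl(1-e^{-\epsilon^2/(12v_0)}\bigr)\,\mathbb P_{X,n}(|g-g_0|>\epsilon)\le H_n^2/2.
$$

The first assertion now follows from Theorem 1.

For small $\eta$, the event $\{\|g\|_\infty\le L\}$ contains the set in C1, so it has positive prior probability. The conditioned prior therefore satisfies C1, and C2 with a larger $B$. Lemma 1 and the preceding argument apply to it. Under that prior,

$$
\|g-g_0\|_{L_1(\mathbb P_{X,n})}\le s+2L\,\mathbb P_{X,n}(|g-g_0|>s)\qquad\text{for every }s>0.
$$

Taking $s=\epsilon/(1+2L)$ proves the last assertion. ∎
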